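# A Multiplier-Free Proof of the Support Class Theorem for Multiclass Passive-Aggressive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Support Class Passive-Aggressive (SPA) algorithm of Matsushima et al. [1] makes the smallest change to a linear classifier that gives the true class a margin of one over every other class. Their main theorem identifies the classes whose weights change. We prove it from two observations: the optimal update cannot be improved by moving one class, nor by moving all classes together. These give one monotone equation, and the theorem follows by substituting each loss into it. The same equation yields a short proof of the mistake bound. We also show that the loss bound of [1] for nonseparable data needs a correction, and we determine the best coefficient of the comparator's loss for every number of classes.

## 1 Introduction

An online learner revises its classifier after each labeled instance. In the Passive-Aggressive (PA) framework [2], the revision is the smallest one that removes the current loss. With $K$ classes, this is a quadratic program with $K-1$ constraints. Matsushima et al. [1] solved it exactly. Their central result, Theorem 3.1 of [1], is an explicit test on the sorted losses that decides which classes take part in the update. These are the *support classes*.

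Their proof starts from Slater's condition and the KKT theorem. It solves a linear system indexed by the unknown set of support classes and derives inequalities for the classes inside and outside that set. It then treats sufficiency and necessity separately. The simplified proof of Wang and Carreira-Perpiñán [3] for the related projection onto a simplex follows the same plan. Much of the work in both consists of introducing the unknown set and then eliminating it. We work instead with one unknown number, the increase in the score of the true class.

This paper makes the following contributions.

- We prove the support class theorem in full, together with the closed-form stepsizes. The proof uses no multipliers, derivatives, induction, or comparison of an index with the number of support classes.

- We derive the mistake bound of [1] from one inequality, which also repairs a gap in its published proof.

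- We obtain a corrected loss bound from the same inequality and show that its coefficient is optimal.

Sec. 2 fixes the notation. Secs. 3.1 and 3.2 contain the whole proof of the main theorem, and Sec. 3.3 treats the soft-margin variants. Sec. 4 proves the bounds, and Sec. 5 gives examples that show their limits. We discuss earlier work in Sec. 6 and conclude in Sec. 7.

## 2 The Multiclass Passive-Aggressive Problem

Let $K\ge2$. A classifier $\mathbf w=(\mathbf w_1,\dots,\mathbf w_K)$, with $\mathbf w_v\in\mathbb R^D$, gives class $v$ the *score* $\mathbf w_v\cdot\mathbf x$ and predicts a class of highest score. We write $\|\mathbf w\|^2=\sum_v\|\mathbf w_v\|^2$ and $[a]_+=\max(a,0)$.

Fix an instance $\mathbf x$ with true class $y$. We assume $\mathbf x\neq\mathbf 0$, since otherwise no positive margin is possible. For $v\ne y$, the *margin* over $v$ is $(\mathbf w_y-\mathbf w_v)\cdot\mathbf x$. Put

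$$b_v=1-(\mathbf w_y-\mathbf w_v)\cdot\mathbf x,\qquad \ell_v=[b_v]_+,\qquad \ell=\max_{v\ne y}\ell_v .$$

The number $\ell$ is the *loss* of $\mathbf w$. SPA replaces $\mathbf w$ with the nearest classifier $\mathbf w'=\mathbf w+\mathbf d$ of zero loss. Thus $\mathbf d$ solves

$$\min_{\mathbf d}\ \sum_{v=1}^K\|\mathbf d_v\|^2\quad\text{s.t.}\quad \mathbf d_v\cdot\mathbf x\le\mathbf d_y\cdot\mathbf x-b_v\quad(\forall v\ne y).\tag{2.1}$$

The feasible set is nonempty, closed and convex, so it has a unique shortest element. The set of support classes is

$$S=\{v\ne y:\mathbf d_v\neq\mathbf 0\}.$$

In [1], the update is written as $\mathbf d_v=-\tau_v\mathbf x$ with *stepsize* $\tau_v\ge0$, and $S$ is defined by $\tau_v>0$. This is the same set.

## 3 Closed-form Update without Multipliers

### 3.1 Stepsizes from two moves

Let $\mathbf d$ be the solution of (2.1), and put $\theta=\mathbf d_y\cdot\mathbf x$.

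*Moving one class.* For $v\ne y$, the only constraint on $\mathbf d_v$ is $\mathbf d_v\cdot\mathbf x\le\theta-b_v$. Hence $\mathbf d_v$ is the shortest vector in this half-space, namely $-[b_v-\theta]_+\,\mathbf x/\|\mathbf x\|^2$.

*Moving all classes.* Subtracting the mean $\mathbf m$ of $\mathbf d_1,\dots,\mathbf d_K$ from each of them preserves the constraints and lowers the objective by $K\|\mathbf m\|^2$. Hence $\sum_v\mathbf d_v=\mathbf 0$.

Taking the inner product of this sum with $\mathbf x$ gives $\theta=\sum_{v\ne y}[b_v-\theta]_+$. In particular $\theta\ge0$, so $[b_v-\theta]_+=[\ell_v-\theta]_+$. We have obtained

$$\mathbf d_v=-\tau_v\mathbf x\quad(v\ne y),\qquad \mathbf d_y=\sum_{v\ne y}\tau_v\mathbf x,\qquad \tau_v=\frac{[\ell_v-\theta]_+}{\|\mathbf x\|^2},\tag{3.2}$$

where $\theta$ is the zero of the strictly increasing function

$$g(t)=t-\sum_{v\ne y}[\ell_v-t]_+ .\tag{3.3}$$

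### 3.2 Identifying support classes

THEOREM 3.1. *List the classes other than $y$ as $\sigma(1),\dots,\sigma(K-1)$ in nonincreasing order of $\ell_v$, breaking ties arbitrarily. Then $\sigma(k)\in S$ if and only if*

$$\sum_{j=1}^{k-1}\ell_{\sigma(j)}<k\,\ell_{\sigma(k)}.\tag{3.4}$$

*Proof.* By Eq. (3.2), $\sigma(k)\in S$ is equivalent to $\ell_{\sigma(k)}>\theta$, and hence to $g(\ell_{\sigma(k)})>0$. Since the losses are sorted,

$$g(\ell_{\sigma(k)})=\ell_{\sigma(k)}-\sum_{j<k}\bigl(\ell_{\sigma(j)}-\ell_{\sigma(k)}\bigr)=k\,\ell_{\sigma(k)}-\sum_{j<k}\ell_{\sigma(j)}.\qquad\square$$

This is Theorem 3.1 of [1], without its assumption that $S\ne\varnothing$. The closed-form stepsizes follow at once. The equation $g(\theta)=0$ reads $\theta=\sum_{u\in S}(\ell_u-\theta)$, so

$$\tau_v=\frac1{\|\mathbf x\|^2}\Bigl(\ell_v-\frac1{|S|+1}\sum_{u\in S}\ell_u\Bigr)\qquad(v\in S).$$

### 3.3 Extension to SPA-I and SPA-II

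The soft-margin variants add a slack $\xi$ to the right side of each constraint in (2.1). For a parameter $C>0$, SPA-I minimizes $\frac12\|\mathbf d\|^2+C\xi$ with $\xi\ge0$, and SPA-II minimizes $\frac12\|\mathbf d\|^2+C\xi^2$.

At an optimum, put $q=\|\mathbf x\|^2$, $\theta=\mathbf d_y\cdot\mathbf x$ and $t=\theta+\xi$. The two moves give the update (3.2) with $\tau_v=[b_v-t]_+/q$. In particular, $\mathbf d_y=\theta\mathbf x/q$ and $\theta=\sum_{v\ne y}[b_v-t]_+$.

Trading $\theta$ against $\xi$ with $t$ fixed preserves the margin constraints. Thus $\theta$ minimizes $\theta^2/(2q)$ plus the penalty for $\xi=t-\theta$. This gives $\theta=\varphi(t)$, where

$$\varphi(t)=\min(t,Cq)\quad\text{(SPA-I)},\qquad \varphi(t)=\frac{2Cq}{1+2Cq}\,t\quad\text{(SPA-II)}.$$

Since $\theta\ge0$, we have $t\ge0$, and we may again replace $b_v$ with $\ell_v$. The function $G(r)=\varphi(r)-\sum_{v\ne y}[\ell_v-r]_+$ is nondecreasing and vanishes at $t$. If $\ell_v>t$, then the term of class $v$ shows that $G(\ell_v)\ge\ell_v-t>0$. So $v\in S$ exactly when $G(\ell_v)>0$, that is,

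$$\sigma(k)\in S\iff\sum_{j<k}\ell_{\sigma(j)}<(k-1)\ell_{\sigma(k)}+\varphi(\ell_{\sigma(k)}).$$

The threshold $t$ then solves $\varphi(t)+|S|\,t=\sum_{u\in S}\ell_u$. These formulas agree with Table 2 of [1] for SPA-II and correct its entries for SPA-I.

## 4 Bound Analysis

Let $\mathbf e_v$ be the standard basis vectors of $\mathbb R^K$, and let $\mathbf 1$ be their sum. We define

$$\mathbf f_y=\mathbf e_y-\frac1K\mathbf 1,\qquad \kappa=\sqrt{2-\frac2K},$$

so that $\|\mathbf f_y\|^2=1-1/K=\kappa^2/2$. Both bounds rest on the following estimate for one round.

LEMMA 4.1. *Let $\mathbf u$ be any classifier, let $\ell^*$ be its loss on $(\mathbf x,y)$, and put $\Delta=\|\mathbf w-\mathbf u\|^2-\|\mathbf w'-\mathbf u\|^2$. Then*

$$2\|\mathbf x\|^2\Delta\ \ge\ (\ell-\ell^*)^2-\kappa^2(\ell^*)^2 .$$

*Proof.* For $v\in S$, the margin of $\mathbf w'$ over $v$ is $(1-\ell_v)+\theta+(\ell_v-\theta)=1$, while that of $\mathbf u$ is at least $1-\ell^*$. By Eq. (3.2),

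$$\Delta=\|\mathbf d\|^2+2\sum_v\mathbf d_v\cdot(\mathbf u_v-\mathbf w'_v)=\|\mathbf d\|^2+2\sum_{v\in S}\tau_v\bigl((\mathbf u_y-\mathbf u_v)\cdot\mathbf x-1\bigr)\ge\|\mathbf d\|^2-\frac{2\ell^*\theta}{\|\mathbf x\|^2}.$$

Let $\mathbf s\in\mathbb R^K$ be the vector of score changes, $s_v=\mathbf d_v\cdot\mathbf x$. Then $\|\mathbf s\|=\|\mathbf x\|\|\mathbf d\|$. The entries of $\mathbf s$ sum to zero, so $\mathbf s\cdot\mathbf f_y=\theta$. Completing the square with $\mathbf z=\mathbf s-\ell^*\mathbf f_y$ gives

$$\|\mathbf x\|^2\Delta\ \ge\ \|\mathbf z\|^2-\frac{\kappa^2}{2}(\ell^*)^2.\tag{4.5}$$

Since $g(\ell)=\ell\ge0$, we have $\ell\ge\theta$. For $p=\sigma(1)$, it follows that $s_y-s_p=\theta+(\ell-\theta)=\ell$. Hence $2\|\mathbf z\|^2\ge(z_y-z_p)^2=(\ell-\ell^*)^2$. $\square$

Now run SPA on $(\mathbf x_1,y_1),\dots,(\mathbf x_N,y_N)$, with $N\ge1$, starting from zero weights. A superscript $(i)$ denotes the round. By telescoping,

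$$\sum_{i=1}^N\Delta^{(i)}\le\|\mathbf u\|^2.\tag{4.6}$$

THEOREM 4.1. *Suppose that $\|\mathbf x_i\|\le R$ for all $i$ and that $\mathbf u$ has zero loss in every round. Then the number of mistakes satisfies*

$$\#miss\ \le\ \sum_{i=1}^N(\ell^{(i)})^2\ \le\ 2R^2\|\mathbf u\|^2 .$$

*The second inequality is strict when $K\ge3$.*

*Proof.* A mistake implies $\ell^{(i)}\ge1$. Lemma 4.1 gives $(\ell^{(i)})^2\le2R^2\Delta^{(i)}$, and we sum using (4.6).

In the first round every $\ell_v$ equals 1, so $\theta=1-1/K$ and $\mathbf s=\mathbf f_{y_1}$. For $K\ge3$, Eq. (4.5) then gives $2R^2\Delta^{(1)}\ge\kappa^2>1=(\ell^{(1)})^2$. $\square$

This proves Theorem 4.1 of [1], including its strict inequality, whenever there are more than two classes. For $K=2$, equality can occur (Sec. 5.1).

THEOREM 4.2. *Suppose that $\|\mathbf x_i\|=R$ for all $i$, and let $\mathbf u$ be arbitrary. Put $L=\sqrt{\sum_i(\ell^{(i)})^2}$ and $L^*=\sqrt{\sum_i(\ell^{*(i)})^2}$. Then*

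$$L\ \le\ \sqrt2\,R\|\mathbf u\|+(1+\kappa)L^* .$$

*Proof.* Lemma 4.1 and Eq. (4.6) give

$$\sum_i(\ell^{(i)}-\ell^{*(i)})^2\le2R^2\|\mathbf u\|^2+\kappa^2(L^*)^2\le\bigl(\sqrt2R\|\mathbf u\|+\kappa L^*\bigr)^2 .$$

Take square roots and apply the triangle inequality in $\mathbb R^N$. $\square$

Theorem 4.2 of [1] is printed with $\sum_i\ell^{(i)}$ on the left, although its proof concerns $L^2$. Read as a bound on $L^2$, it has the coefficient 2 in place of $1+\kappa$. The coefficients agree for $K=2$, but Sec. 5.2 shows that 2 is too small for every $K\ge3$. The proofs of both bounds in [1] use the estimate $(|S|+3)/(4|S|+4)\ge1/2$, which fails when $|S|\ge2$.

## 5 Examples

All instances in this section have norm $R=1$.

### 5.1 Two classes

Let $K=2$ and $N=D=1$. Take $\mathbf x_1=1$, and let $y$ be the class that the zero classifier does not predict. The classifier with weight $1/2$ for $y$ and $-1/2$ for the other class has zero loss. Calling it $\mathbf u$, we get $\#miss=1=2\|\mathbf u\|^2$. Thus the mistake bound cannot be made strict for $K=2$.

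Next, present two unit vectors with $\mathbf x_1\cdot\mathbf x_2=1/2$ and the same label $y$. The losses are $1$ and $1/2$. Let $\mathbf u_y=(\mathbf x_1+\mathbf x_2)/3$, and give the other class the weight $-\mathbf u_y$. Then $L^*=0$, and the right side of the printed loss bound of [1] is $2\|\mathbf u\|^2=4/3<3/2$. Thus that bound fails without the squares.

### 5.2 Optimality of the coefficient

THEOREM 5.1. *For every $K\ge2$, there are sequences of unit instances on which $L/L^*$ is arbitrarily close to $1+\kappa$, with $\mathbf u=\mathbf 0$.*

*Proof.* Let $D=K(K-1)$ and $c=\kappa/2$. Index the coordinates by ordered pairs $(y,p)$ of distinct classes. Let $F$ and $B$ be the $K\times D$ matrices whose columns at $(y,p)$ are $\mathbf f_y$ and $c(\mathbf e_p-\mathbf e_y)$, respectively. With $P=I-\mathbf 1\mathbf 1^\top/K$, we have

$$FF^\top=(K-1)P=2Kc^2P=BB^\top .$$

The rows of $F$ and of $B$ therefore have the same Gram matrix, so $FQ=B$ for some orthogonal matrix $Q$.

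In pass $m=0,1,\dots,T$, present the columns of $Q^m$, giving column $(y,p)$ the label $y$. The instances of a pass are orthonormal, so an update on one leaves the scores of the others unchanged. Let $W$ be the matrix whose rows are the current weights. We claim that $WQ^m=F$ after pass $m$.

In pass 0, each instance has zero scores and loss 1, and its update changes the scores to $\mathbf f_y$. If the claim holds after pass $m$, then the next pass starts with $WQ^{m+1}=FQ=B$. Instance $(y,p)$ thus has $\ell_p=1+2c$, and $\ell_v=1+c$ for $v\ne y,p$. Substitution in (3.3) shows that $\theta=c+1-1/K$. The score of $y$ becomes $1-1/K$ and every other score becomes $-1/K$, which proves the claim.

Every round after pass 0 has loss $1+2c=1+\kappa$, while $\mathbf u=\mathbf 0$ always has loss 1. Hence

$$L^2=D\bigl(1+T(1+\kappa)^2\bigr),\qquad (L^*)^2=D(1+T),$$

and we let $T\to\infty$. $\square$

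For example, $K=3$ and $T=5$ give 36 rounds with $L^2>145$, whereas the coefficient 2 would require $L^2\le144$.

## 6 Related Work

The SPA update and the test (3.4) are due to Matsushima et al. [1]. Kaneko et al. [4] use the update and refer to [1] for its derivation. Later exact PA algorithms for interval labels [5] and bandit feedback [6] find their support sets through the KKT conditions.

The closest proofs concern projection onto a simplex, where the use of a threshold goes back at least to Held et al. [7]. Hazan [8] describes that threshold by a monotone equation analogous to $g(\theta)=0$, and then verifies optimality separately. Chen and Ye [9] fix the largest coordinate and clip the others, which is the idea of our first move. They reach that step through Moreau's identity, and afterwards they differentiate a piecewise quadratic function and examine its pieces. Wang and Carreira-Perpiñán [3] offer a simpler proof, which uses the KKT theorem and three cases according to the position of the index relative to the support size. In our proof, subtracting the mean replaces the KKT theorem and the differentiation, and evaluating $g$ at a loss replaces the cases.

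After the true score is shifted by one, problem (2.1) is also an isotonic regression of the scores on a star-shaped order. That problem is classical [10, 11] and can be solved in linear time [12]. Our second move is the standard fact that the residuals of an isotonic regression sum to zero [11]. We therefore claim neither move as new. What we contribute in Sec. 3 is their combination into a direct proof of Theorem 3.1.

The telescoping distance in Sec. 4 is the one used in [1, 2], and it goes back to the relaxation method for linear inequalities [13]. For $K=2$, Theorems 4.1 and 4.2 reduce to bounds in [2]. We are not aware of an earlier source for the coefficient $1+\sqrt{2-2/K}$ or for its optimality.

## 7 Conclusion

In an optimal SPA update, each competing class moves as little as its own constraint allows, and the moves of all classes sum to zero. These two facts determine a threshold, and the support class test says that a loss lies above it. The same description gives the stepsizes, the soft-margin updates and the mistake bound. It also gives a loss bound for nonseparable data in which the coefficient of the comparator's loss cannot be improved.
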